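# A short proof of the trivialisability criterion for control-affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control-affine system is trivialisable if feedback and a change of coordinates bring it to the form $\dot x=F(w)$, $\dot w=u$. For single-input systems on 3-manifolds satisfying two nondegeneracy conditions, local trivialisability is equivalent to the vanishing of the control curvature and of two derivatives of the centro-affine curvature. This theorem is due to Serres, and its proof was completed by Schmoderer and Respondek. We give a short self-contained proof. It rests on one identity, which turns each solution of a scalar linear differential equation into a closed 1-form. The trivialising coordinates are primitives of closed forms, and neither the flow-box theorem nor the Frobenius theorem is needed. Separately, we give a computation-free proof of the local characterisation by commuting symmetries, which holds for any number of states and controls.

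## 1. Introduction

Our objects of study are control-affine systems

$$\Sigma:\quad \dot\xi=f(\xi)+\sum_{j=1}^m g_j(\xi)u_j,\qquad u\in\mathbb R^m,$$

on an $n$-dimensional manifold $\mathcal M$, with all data of class $C^\infty$. We write $\Sigma=(f,g)$ and set

$$\mathcal G=\operatorname{span}\{g_1,\dots,g_m\},\qquad \mathcal G^1=\mathcal G+[f,\mathcal G],\qquad \mathcal A=f+\mathcal G .$$

A *feedback* replaces $(f,g)$ by $(f+g\alpha,\,g\beta)$, where $\alpha$ and $\beta$ are smooth maps into $\mathbb R^m$ and $GL_m(\mathbb R)$. Two systems are (locally) *feedback equivalent* if they differ by a feedback and a (local) diffeomorphism. When the $g_j$ are pointwise independent, this amounts to the equivalence of the affine distributions $\mathcal A$.

Serres [5, 6, 7] asked when a nonlinear system $\dot x=F(x,w)$ on a surface can be made independent of its state. Schmoderer and Respondek [4] put the question in control-affine terms.

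**Definition 1** (Trivialisable systems). $\Sigma$ is *locally trivialisable* at $\xi_0$ if, around $\xi_0$, it is feedback equivalent to a system

$$(T):\quad \dot x=F(w),\quad \dot w=u,\qquad (x,w)\in\mathbb R^{n-m}\times\mathbb R^m .$$

The principal result on this question, Theorem 2 below, concerns $n=3$ and $m=1$, under the nondegeneracy assumptions (A1) and (A2) of Section 3. Such a system has a canonical pair $(f_c,g_c)$, a control curvature $\kappa$ (Agrachev and Gamkrelidze [1]) and a centro-affine curvature $\nu$ (see Wilkens [8]). It is locally trivialisable if and only if

$$\kappa=0,\qquad \mathrm L_{f_c}\nu=0,\qquad \mathrm L_{[f_c,g_c]}\nu=0 .$$

Serres found this criterion and argued by Moser's homotopy method [7, Theorems 3.1 and 3.4]. Schmoderer and Respondek observed that his last step drops a term, and so covers only $\nu=0$. They gave a complete proof [4, Theorem 3], which starts from the transformation rules of six structure functions. It then rectifies a plane field together with $g_c$, solves a differential equation for $f_c$ in that chart, shows that the two vector fields arising as constants of integration commute, and rectifies those in a second chart. All our references to [4], including comparisons of proofs, are to the preprint of February 2023.

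We write down the differentials of the final coordinates directly. Let $(\omega_1,\omega_2,\theta)$ be the coframe dual to $(f_c,[g_c,f_c],g_c)$. Under the three conditions, locally $\theta=\mathrm dw$ and $\nu=\nu(w)$, and every function $F(w)$ satisfies

$$\mathrm d(F\omega_1+F'\omega_2)=(F''-\nu F'-\varepsilon F)\,\mathrm dw\wedge\omega_2,$$

where $\varepsilon=\pm1$ is a sign attached to $\Sigma$. When the right-hand side vanishes, a primitive $x$ of $F\omega_1+F'\omega_2$ obeys $\dot x=F(w)$.

The model for this argument is the classical proof that a flat Riemannian surface is locally Euclidean, in which an orthonormal coframe is rotated until it is closed. That is the case $\varepsilon=-1$, $\nu=0$, $F=\cos,\sin$. Coframes of this kind go back to Cartan's work on Finsler surfaces (see [2]), and they are used for control systems in [7, 8]. The function $w$ and the linear equation also occur in [4]. Our contribution is the shorter route to the theorem; the statements are those of [4].

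### 1.1. Outline of the paper

Section 1.2 lists the tools. Section 2 treats the characterisations valid in any dimension [4, Theorem 1]. Section 3, which is independent of Section 2, constructs the canonical pair and proves the three-dimensional criterion.

### 1.2. Preliminaries

**Differential geometry.** The Lie derivative along $X$ is denoted by $\mathrm L_X$. Apart from the inverse function theorem and the solvability of linear ordinary differential equations, Section 3 uses three elementary facts.

- **(D1)** If a 1-form $\omega$ takes constant values on vector fields $X$ and $Y$, then $\mathrm d\omega(X,Y)=-\omega([X,Y])$.
- **(D2)** A closed 1-form is locally exact.
- **(D3)** If $\mathrm dw_1,\dots,\mathrm dw_k$ are independent and $\mathrm d\varphi$ lies in their span at every point, then $\varphi$ is locally a smooth function of $w_1,\dots,w_k$. To see this, complete the $w_j$ to a chart.

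**Infinitesimal symmetries.** The local flow of a vector field $v$ is denoted by $\gamma^v_t$. We call $v$ an *infinitesimal symmetry* of $\Sigma$ if this flow preserves $\mathcal A$.

## 2. Trivial systems in arbitrary dimension

The first characterisation below is a rank condition in suitable coordinates, and the second is intrinsic.

**Theorem 1** (Characterisations in any dimension, [4, Theorem 1]). *Let $\Sigma$ have $n$ states and $m\ge1$ controls. The following hold locally around $\xi_0$.*

*(i) Assume that $\mathcal G^1$ has constant rank $m+k$. Then $\Sigma$ is trivialisable if and only if it is feedback equivalent to a system $\dot x=H(x,w)$, $\dot w=u$ in which the map $H$ has constant rank $k$.*

*(ii) $\Sigma$ is trivialisable if and only if $\mathcal G$ is involutive of constant rank $m$ and there is an abelian Lie algebra $\mathfrak A$ of infinitesimal symmetries with $\mathfrak A(\xi_0)\oplus\mathcal G(\xi_0)=T_{\xi_0}\mathcal M$.*

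For (i) we follow [4], whose argument is already immediate. For (ii) we use the standard chart formed by the orbits of a symmetry group and a transversal (compare [3]). Taking a leaf of $\mathcal G$ as the transversal makes the bracket computations and the second chart of [4] unnecessary.

*Proof.* (i) In either direction, $\Sigma$ is equivalent to a system $\dot x=H(x,w)$, $\dot w=u$. Thus $\mathcal G$ is involutive, $\mathcal G^1$ is unaffected by feedback, and $\operatorname{rk}\partial H/\partial w=k$. If $H=F(w)$, then $H$ has rank $k$.

Conversely, let $H$ have rank $k$. Choose components $\hat w_1,\dots,\hat w_k$ of $H$ that are independent with respect to $w$, and add $m-k$ of the $w_j$ to obtain a chart $(x,\hat w)$. By (D3), $H$ is a function of $\hat w_1,\dots,\hat w_k$. A feedback gives $\dot{\hat w}=\hat u$.

(ii) For $(T)$, take for $\mathfrak A$ the real span of the $\partial/\partial x_i$.

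Conversely, choose $v_1,\dots,v_{n-m}\in\mathfrak A$ whose values at $\xi_0$ form a basis of $\mathfrak A(\xi_0)$. Let $w\mapsto\sigma(w)$, with $\sigma(0)=\xi_0$, parametrise the leaf of $\mathcal G$ through $\xi_0$. By transversality,

$$(x,w)\longmapsto\gamma^{v_1}_{x_1}\circ\dots\circ\gamma^{v_{n-m}}_{x_{n-m}}\big(\sigma(w)\big)$$

defines a chart. Since $\{x=0\}$ is a leaf of $\mathcal G$, along it we have

$$\mathcal A=F(w)\frac{\partial}{\partial x}+\operatorname{span}\Big\{\frac{\partial}{\partial w_1},\dots,\frac{\partial}{\partial w_m}\Big\},$$

where $F(w)$ is the $x$-component of $f(0,w)$. The flows of the $v_i$ commute, so they are the translations in $x$. They preserve $\mathcal A$, so the same formula holds for all small $x$. This is the affine distribution of $(T)$. $\square$

## 3. Trivial systems in dimension three

From now on $n=3$ and $m=1$. We write $h=[g,f]$, so that $\mathcal G^1=\operatorname{span}\{g,h\}$, and assume that at every point

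- **(A1)** $f\wedge g\wedge h\neq0$,
- **(A2)** $g\wedge h\wedge[g,h]\neq0$.

There are then unique smooth functions $k_3$ and $\lambda_1$, with $\lambda_1$ nowhere zero, such that

$$[f,[f,g]]=-[f,h]\equiv k_3\,[g,h],\qquad [g,h]\equiv\lambda_1f\pmod{\mathcal G^1}.$$

Their names, and the next definition, are taken from [4].

**Definition 2** (Canonical pair). The pair $(f,g)$ is *canonical* if $k_3=0$ and $\lambda_1=\pm1$.

The following proposition defines the invariants that appear in the criterion. In [4] it is deduced from the full transformation rules of the structure functions. It is enough to compute modulo $\mathcal G^1$ and then modulo $\mathcal G$.

**Proposition 1** (Canonical pair and curvatures). *Assumptions (A1) and (A2) are feedback invariant. Under them, some feedback makes $(f,g)$ canonical, and the resulting pair $(f_c,g_c)$ is unique up to a locally constant sign of $g_c$. With $h_c=[g_c,f_c]$, there are unique functions $\kappa$, $\nu$ and a locally constant $\varepsilon=\pm1$ such that*

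$$[f_c,h_c]=-\kappa\,g_c,\qquad [g_c,h_c]=\varepsilon f_c+(\mathrm L_{f_c}\nu)\,g_c+\nu\,h_c. \tag{1}$$

*Proof.* Let $\tilde f=f+\alpha g$ and $\tilde g=\beta g$. Then $\tilde h=[\tilde g,\tilde f]\equiv\beta h$ modulo $\mathcal G$. Hence $\mathcal G^1$ is unchanged, and

$$[\tilde f,\tilde h]\equiv\beta(\alpha-k_3)[g,h],\qquad [\tilde g,\tilde h]\equiv\beta^2\lambda_1\tilde f\pmod{\mathcal G^1}.$$

So (A1) and (A2) persist, and the new pair is canonical exactly when $\alpha=k_3$ and $\beta=\pm|\lambda_1|^{-1/2}$.

Now let $(f,g)$ be canonical, and write $[f,h]=-\kappa g-\rho h$ and $[g,h]=\varepsilon f+\mu g+\nu h$. Since $[f,g]=-h$, the Jacobi identity gives $[f,[g,h]]=[g,[f,h]]$. Modulo $\mathcal G$, this reads

$$(\mathrm L_f\nu-\mu-\nu\rho)\,h\equiv-\varepsilon\rho\,f-(\mathrm L_g\rho+\nu\rho)\,h .$$

The $f$-components give $\rho=0$, and then the $h$-components give $\mu=\mathrm L_f\nu$. $\square$

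The functions $\kappa$ and $\nu$ are the *curvature* and the *centro-affine curvature* of $\Sigma$. Their construction commutes with diffeomorphisms, and reversing $g_c$ replaces $(\kappa,\nu)$ by $(\kappa,-\nu)$. The conditions in the next theorem are therefore invariant under feedback equivalence.

**Theorem 2** (Trivialisability criterion, [4, Theorem 3]). *Let $\Sigma$ be a single-input control-affine system on a 3-manifold satisfying (A1) and (A2). Then $\Sigma$ is locally trivialisable at $\xi_0$ if and only if, in a neighbourhood of $\xi_0$,*

$$\kappa=0,\qquad \mathrm L_{f_c}\nu=0,\qquad \mathrm L_{[f_c,g_c]}\nu=0. \tag{2}$$

*Proof. Necessity.* For $(T)$, the components of $f$, $g$ and all their brackets depend on $w$ only, and $[f,h]=0$. Thus $k_3=0$ and $\lambda_1=\lambda_1(w)$, so that

$$f_c=F(w)\frac{\partial}{\partial x},\qquad g_c=\beta(w)\frac{\partial}{\partial w},\qquad h_c=\beta(w)F'(w)\frac{\partial}{\partial x}.$$

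The fields $f_c$ and $h_c$ commute, so $\kappa=0$. The coefficient $\nu$ in (1) depends on $w$ only, so $f_c$ and $h_c$ annihilate it.

*Sufficiency.* By (1) and (2),

$$[g_c,f_c]=h_c,\qquad [f_c,h_c]=0,\qquad [g_c,h_c]=\varepsilon f_c+\nu h_c .$$

By (D1), the coframe $(\omega_1,\omega_2,\theta)$ dual to $(f_c,h_c,g_c)$ satisfies

$$\mathrm d\theta=0,\qquad \mathrm d\omega_1=-\varepsilon\,\theta\wedge\omega_2,\qquad \mathrm d\omega_2=-\theta\wedge(\omega_1+\nu\omega_2).$$

Near $\xi_0$ we may write $\theta=\mathrm dw$ with $w(\xi_0)=0$. By (2), $\mathrm d\nu$ is a multiple of $\mathrm dw$, so $\nu=\nu(w)$ by (D3). For any function $F(w)$,

$$\begin{aligned}\mathrm d(F\omega_1+F'\omega_2)&=\mathrm dw\wedge\big(F'\omega_1-\varepsilon F\omega_2+F''\omega_2-F'\omega_1-\nu F'\omega_2\big)\\&=(F''-\nu F'-\varepsilon F)\,\mathrm dw\wedge\omega_2 .\end{aligned} \tag{3}$$

Let $F_1$ and $F_2$ be the solutions of

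$$F''=\nu(w)F'+\varepsilon F \tag{4}$$

for which $(F(0),F'(0))$ equals $(1,0)$ and $(0,1)$, respectively. By (3) and (D2), there are functions $x_1,x_2$ near $\xi_0$ with

$$\mathrm dx_i=F_i(w)\,\omega_1+F_i'(w)\,\omega_2. \tag{5}$$

At $\xi_0$ we have $(\mathrm dx_1,\mathrm dx_2,\mathrm dw)=(\omega_1,\omega_2,\theta)$, so $(x_1,x_2,w)$ is a chart. Evaluating these three differentials on $f_c+ug_c$ gives

$$\dot x_1=F_1(w),\qquad \dot x_2=F_2(w),\qquad \dot w=u,$$

which is $(T)$. $\square$

**Remark 1** (Comparison with the earlier proof). The forms (5) are dual to the commuting fields called $A$ and $B$ in [4]. There, these fields are obtained after finding first integrals of $g_c$, and they must then be rectified in turn. Both steps invoke flows of vector fields that are in general nonlinear. Formula (5) is available in any coordinates in which $\Sigma$ is given. It yields the trivialising chart from three quadratures, one each for $w$, $x_1$ and $x_2$, and from the scalar linear equation (4), once $\nu$ is expressed through $w$.

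**Remark 2** (The second canonical form). The other canonical form of a trivialisable system given in [4] follows by a substitution. The Wronskian of $F_1,F_2$ does not vanish, so the equations $x_i=F_i(w)\,p-F_i'(w)\,q$ define a chart $(p,q,w)$. Differentiating them along trajectories and using (4), we get

$$F_i=F_i\,(\dot p-\varepsilon qu)+F_i'\,\big((p-\nu q)u-\dot q\big),\qquad i=1,2.$$

Hence $\dot p=1+\varepsilon qu$, $\dot q=(p-\nu(w)q)u$ and $\dot w=u$.

## 4. Conclusions and perspectives

Under (A1) and (A2), the three-dimensional criterion reduces to two congruences for the canonical pair, one use of the Jacobi identity, and the identity (3). The characterisation by symmetries needs only one chart, built on a leaf of $\mathcal G$.

In any dimension, the coordinates $x_i$ of a trivial system are primitives of closed forms that annihilate $\mathcal G$. It would be interesting to know whether an analogue of (3) leads to a curvature criterion for several inputs, a problem raised in [4] and not addressed here.

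## References

[1] A. A. Agrachev and R. V. Gamkrelidze, Feedback-invariant optimal control theory and differential geometry I. Regular extremals. *J. Dynam. Control Systems* 3 (1997), 343–389.

[2] R. L. Bryant, Projectively flat Finsler 2-spheres of constant curvature. arXiv:dg-ga/9611010 (1996).

[3] J. W. Grizzle and S. I. Marcus, The structure of nonlinear control systems possessing symmetries. *IEEE Trans. Automat. Control* 30 (1985).

[4] T. Schmoderer and W. Respondek, Trivialisable control-affine systems revisited. arXiv:2302.00972 (February 2023). Published in *ESAIM Control Optim. Calc. Var.* 32 (2026), article 13.

[5] U. Serres, *Geometry and feedback classification of low-dimensional non-linear control systems*. PhD thesis, Université de Bourgogne (2006).

[6] U. Serres, On curvature and feedback classification of two-dimensional optimal control systems. *J. Math. Sci.* 144 (2007), 3841–3847.

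[7] U. Serres, Control systems of zero curvature are not necessarily trivializable. arXiv:0902.2332 (2009).

[8] G. R. Wilkens, Centro-affine geometry in the plane and feedback invariants of two-state scalar control systems. In *Differential Geometry and Control*, Proc. Sympos. Pure Math. 64, American Mathematical Society (1999).
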